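# Exact Minimum Block Width for Uniform Approximation by Residual Neural Networks with Inner Width One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniform approximation on compact sets by residual neural networks whose residual branches contain one neuron. For input dimension $d_x$, output dimension $d_y$, and LeakyReLU, ReLU or ReLU-like activations, Zhou, Zhou and Yang placed the minimum block width between $\max\{d_x,d_y\}$ and $\min\{d_x+d_y,\max\{2d_x+1,d_y\}\}$. We prove that it is exactly $d_x+d_y$ for every $d_y$ and all sufficiently large $d_x$. The lower bound holds for all continuous activations, monotone or not. We also lower the term $2d_x+1$ to $2d_x$, and to $2d_x-1$ for even $d_x\ge4$. For $d_x\ge3$, the minimum block width equals $d_y$ if and only if $d_y\ge2d_x$, or $d_y=2d_x-1$ and $d_x$ is even.

## 1. Introduction

### 1.1. Motivation

A residual neural network (ResNet) has two widths. The block width is the dimension in which its blocks act, and the inner width is the number of neurons in a residual branch. For inner width one, Zhou, Zhou and Yang (2026) proved that the minimum block width for $L^p$ approximation is $\max\{d_x,d_y\}$. For uniform approximation they obtained

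$$\max\{d_x,d_y\}\le w_{\min}\le\min\{d_x+d_y,\max\{2d_x+1,d_y\}\}.\tag{1}$$

The two sides agree only when $d_y\ge2d_x+1$.

For multi-layer perceptrons (MLPs) with monotone activations, lower bounds come from approximating the hidden layers by injective maps. A residual block can fold the space, since $u+2\,\mathrm{ReLU}(-u)=|u|$, so that argument does not apply at the same width. This raises two questions.

- Is block width $d_x+d_y$ ever necessary when arbitrarily many folds are available?
- In which dimensions do folds reduce the block width to $d_y$?

### 1.2. Related Work

Lin and Jegelka (2018) proved $L^1$ universality of ReLU ResNets with inner width one. Cai (2023) used the absolute value to reach the minimum width for $L^p$ approximation by MLPs. For uniform approximation with inner width one, (1) is the best published result known to us.

For ReLU MLPs, width $d_x+d_y$ suffices (Hanin and Sellke, 2017). Hwang (2023) related the minimum width to approximation by embeddings and showed that width four is needed for $d_x=d_y=2$. Kim, Min and Park (2024) proved the lower bound $d_y+1$ for $d_x<d_y\le2d_x$. Chu and Weinkove (2026) proved that width $d_x+d_y$ is needed for $d_x\in\{2,3,4,7,8\}$ and $d_y\le d_x$. These lower bounds concern monotone activations. Ren and Lim (2026) showed that skip connections and non-monotone activations can change linking numbers by folding, which is the difficulty our lower bound has to overcome.

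We borrow several ideas from topology. The use of odd maps on pairs of points is the deleted product method; see Haefliger (1963). Nested spheres that detect products of linking classes are familiar from configuration spaces; see Sinha (2006). We also use theorems of Adams and Landweber, stated in Section 2.2.

### 1.3. Contributions of this Paper

- For every $d_y$ and all sufficiently large $d_x$, the minimum block width is $d_x+d_y$. One target function defeats all networks of smaller block width, for all continuous activations and all depths (Theorem 1).
- Block width $\max\{2d_x,d_y\}$ always suffices. For even $d_x\ge4$, so does $\max\{2d_x-1,d_y\}$ (Theorem 2).
- For $d_x\ge3$, these upper bounds account for all cases in which block width $d_y$ suffices (Theorem 3).

Theorem 4 collects these results, and Table 1 compares them with (1).

**Table 1.** Minimum block width for uniform approximation with inner width one.

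| Dimensions | Bounds (1) | This paper |
|---|---|---|
| $d_x\ge n_0(d_y)$ | $d_x\le w_{\min}\le d_x+d_y$ | $w_{\min}=d_x+d_y$ |
| $d_y=2d_x$ | $2d_x\le w_{\min}\le2d_x+1$ | $w_{\min}=2d_x$ |
| $d_y=2d_x-1$, odd $d_x\ge3$ | $2d_x-1\le w_{\min}\le2d_x+1$ | $w_{\min}=2d_x$ |
| $d_y\in\{2d_x-2,2d_x-1\}$, even $d_x\ge4$ | $d_y\le w_{\min}\le2d_x+1$ | $w_{\min}=2d_x-1$ |

### 1.4. Organization

Section 2 fixes notation and lists the results we quote. Section 3 studies what folds can and cannot do. Section 4 derives the width bounds, and Section 5 states what remains open. The construction of the target for Theorem 1 is in the appendices.

## 2. Preliminaries

### 2.1. Notations and Definitions

We write $n=d_x$ and $m=d_y$. For a map $g$ into Euclidean space, put $\Delta g(x,y)=g(x)-g(y)$. A *double pair* of $g$ is a pair $x\ne y$ with $g(x)=g(y)$. All activations are continuous.

**Definition 1 (ResNet and Minimum Block Width).** A residual block of block width $w$ and inner width one is a map
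$$x\mapsto x+v\,\sigma_0(\langle a,x\rangle+b)+c$$
of $\mathbb R^w$, where $a,v,c\in\mathbb R^w$, $b\in\mathbb R$, and $\sigma_0$ belongs to an activation family $\sigma$. A ResNet consists of an affine map $\mathbb R^n\to\mathbb R^w$, finitely many blocks, and an affine map $\mathbb R^w\to\mathbb R^m$. We denote by $w_{\min}(n,m,\sigma)$ the least $w$ for which these networks are dense in $C(K,\mathbb R^m)$ for every compact $K\subset\mathbb R^n$.

A family is *ReLU-like* if each of its members, composed on both sides with affine maps of $\mathbb R$, approximates ReLU uniformly on compact sets. We call $\sigma$ *standard* if it is LeakyReLU, ReLU or ReLU-like.

For standard $\sigma$ and $w\ge2$, compositions of blocks approximate every smooth diffeomorphism of $\mathbb R^w$, and the coordinatewise absolute value, uniformly on compact sets (Zhou, Zhou and Yang, 2026, Proposition 7 and Theorem 2). By translating the other coordinates to be positive, they also approximate
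$$\mathrm{Fold}(z,u)=(z,|u|),\qquad(z,u)\in\mathbb R^{w-1}\times\mathbb R.$$

### 2.2. Preliminaries on Stable Homotopy

Cohomology has rational coefficients unless stated otherwise. For a compact space $Z$, let $\omega^j(Z)$ be the group of stable maps $Z_+\to S^j$. A class and its image in $H^j(Z)$ are denoted by the same letter.

**Localized classes.** Let $\Psi:Z\to\mathbb R^j$, and let $A$ be open and closed in $\Psi^{-1}(0)$. The Pontryagin–Thom collapse of $\Psi$ near $A$ defines $[\Psi\mid A]\in\omega^j(Z)$. These classes are natural, are additive in $A$, and satisfy
$$[\Psi\mid A]\,[\Psi'\mid A']=[(\Psi,\Psi')\mid A\cap A'],\qquad[\Psi\mid\Psi^{-1}(0)]=0\quad(j\ge1).$$
A nowhere zero map $\Phi=(\Psi,u):Z\to\mathbb R^j\times\mathbb R$ has a *Gauss class* $\gamma(\Phi)=[\Psi\mid u>0]$. It is the stable class of $\Phi/|\Phi|$.

**Difference classes.** Let $E$ carry a free involution $\tau$. Let $\Pi(E)$ be the group of equivariant stable maps $E_+\wedge S^1\to\mathbb R^w\cup\{\infty\}$, where the involution is trivial on $S^1$ and is $-1$ on $\mathbb R^w$. There is a natural transfer homomorphism
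$$\mathrm{tr}:\omega^{w-1}(E)\to\Pi(E).$$
If $\Phi,\Phi':E\to\mathbb R^w$ are odd and nowhere zero, their linear homotopy $H$ defines $D(\Phi,\Phi')\in\Pi(E)$. This class is additive along sequences of maps. It vanishes if $\Phi$ and $\Phi'$ are homotopic through odd nowhere zero maps. If $H^{-1}(0)=A\sqcup\tau A$ with $A$ closed, it is the transfer of the class of $H$ localized at $A$.

**Three classical theorems.** Let $L$ be the canonical real line bundle. Let $P_j^k$ be the Thom spectrum of $jL$ over $\mathbb{RP}^{k-j}$. For $j>0$ this is $\mathbb{RP}^k/\mathbb{RP}^{j-1}$.

- **(F1)** Let $k=2^{4j+c}$ and $\rho=8j+2^c$, with $0\le c\le3$ and $j$ large. The attaching map of the top cell of $\mathbb{RP}^{k-1}$ is stably null in $P_{k-\rho}^{k-2}$ and is not stably null in $P_{k-\rho-1}^{k-2}$. This is the vector field theorem (Adams, 1962; James, 1976).
- **(F2)** Let $\iota:S^{-1}\to P_{-l}^\infty$ be the canonical maps, which are compatible as $l$ varies. For $j\ge1$, the class $2^{4j}\iota$ is zero for $l=8j-1$ and nonzero for $l=8j$. Equivalently, the root invariant of $2^{4j}$ lies in stem $8j-1$ (Landweber, 1969; Mahowald and Ravenel, 1993; Guillou and Isaksen, 2019).
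- **(F3)** If $l>0$ is divisible by $2^{N+2}$, then the stable stem $\pi_{l-1}^S$ contains an element whose complex $e$-invariant has order divisible by $2^N$ (Adams, 1966).

We also use the following integrality fact. On a finite complex with torsion-free integral cohomology, a Chern character concentrated in one degree is integral (Atiyah and Hirzebruch, 1961).

## 3. Approximation Properties of Compositions of Residual Blocks

### 3.1. Reduction to Zigzags

**Definition 2 (Elementary Map).** A piecewise linear $h:\mathbb R\to\mathbb R$ is a *zigzag* if, for some $\alpha\le\beta$, it is strictly increasing on $(-\infty,\alpha]$ and on $[\beta,\infty)$, and strictly decreasing on $[\alpha,\beta]$. An *elementary map* of $\mathbb R^w$ is an affine map of positive determinant, or a map $(z,u)\mapsto(z,h(u))$ with $h$ a zigzag.

Let $\mathrm{in}(x)=(x,0)\in\mathbb R^w$, and let $\mathrm{pr}$ be the projection onto the last $m$ coordinates.

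**Proposition 1 (Normal Form).** Let $w\ge\max\{n,m\}$. Let $R$ be a ResNet with inner width one and block width at most $w$, or an MLP of width at most $w$. On every compact set, $R$ is a uniform limit of maps
$$\mathrm{pr}\circ F_k\circ\cdots\circ F_1\circ\mathrm{in}$$
with all $F_i$ elementary.

*Proof.* Pad with zero coordinates to reach width $w$. Perturb each block so that $\langle a,v\rangle\ne0$. Up to invertible affine maps, the block then has the form $(z,u)\mapsto(z,h(u))$ with $h$ continuous. An activation layer of an MLP is a composition of such maps and coordinate permutations.

Affine maps are limits of invertible ones, and $u\mapsto-u$ agrees with a zigzag on any compact interval. It remains to treat $h$.

On a compact interval, approximate $h$ by a piecewise linear function that has no constant piece, has distinct values at its turning points, and is the identity near infinity. Call this function $h$ again. If it has no turning points, it is a zigzag.

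Otherwise choose consecutive turning points $t_1<t_2$ minimizing $|h(t_1)-h(t_2)|$. The two neighbouring intervals of monotonicity have longer images. They therefore contain interior points $t^-<t_1$ and $t^+>t_2$ with $h(t^-)=h(t_2)$ and $h(t^+)=h(t_1)$.

Let $h'$ be affine on $[t^-,t^+]$ and equal to $h$ elsewhere. Then $h=h'\circ Z$, where $Z$ is a zigzag equal to the identity outside $[t^-,t^+]$. Since $h'$ has two fewer turning points, induction finishes the proof. ∎

### 3.2. The Ability of Creating Self-Intersections

Let $D^n$ be the closed unit ball.

**Proposition 2 (Unfolding).** Let $f:D^n\to\mathbb R^w$ be a smooth immersion. Let $H$ be a hyperplane that meets the interior of $D^n$ and contains no point of a double pair. Assume one of the following:

- $w\ge n+2$;
- $(n,w)=(1,2)$, and $f(H)$ borders the unbounded component of $\mathbb R^2\setminus f(D^1)$.

Then $f=\Theta\circ\mathrm{Fold}\circ g$, where $\Theta$ is a diffeomorphism of $\mathbb R^w$ and $g$ is an immersion. The double pairs of $g$ are exactly those of $f$ that $H$ does not separate, and transverse ones remain transverse.

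*Proof.* Choose closed slabs $S\subset S'$ around $H\cap D^n$, with $S$ strictly thinner, such that $S'$ contains no point of a double pair. There is a chart around $f(S)$ that meets $f(D^n)$ only in $f(S')$ and in which $f(x)=(x,0)$.

In this chart, choose a smooth convex body $\Omega\subset\{x_{n+1}\ge0\}$ containing $S\times0$. Then
$$f(S)\subset f(D^n)\cap\Omega\subset f(S')\cap\partial\Omega.$$
In the planar case, place $\Omega$ on the side of the unbounded component.

Choose $o\in\partial\Omega\setminus f(D^n)$. Under either hypothesis, $o$ and $\infty$ lie in the same component of $S^w\setminus f(D^n)$. Hence some diffeomorphism $\Xi$ of $S^w$ fixes $f(D^n)$ pointwise and sends $o$ to $\infty$.

By the disc theorem (Palais, 1960), some diffeomorphism $\Lambda$ of $S^w$ sends $o$ to $\infty$ and $\Omega$ onto $\{u\le0\}\cup\{\infty\}$. Put $\Theta=\Xi\Lambda^{-1}$. It restricts to a diffeomorphism of $\mathbb R^w$.

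The map $\Lambda f$ takes values in $\{u\ge0\}$. Its last coordinate vanishes on $S$ and is positive outside $S'$. Define $g$ by changing the sign of that coordinate on one side of $H$. Then $g$ is a smooth immersion, and $\mathrm{Fold}\circ g=\Lambda f$.

Points on opposite sides of $H$ could have the same image under $g$ only on $\{u=0\}$. They would then form a double pair of $f$ in $S'$, which is impossible. On each side of $H$, the map $g$ is $f$ followed by a diffeomorphism of $S^w$. This gives the remaining claims. ∎

### 3.3. An Obstruction that Survives Folding

In this subsection $n\ge2$ and $w=n+m-1$. For a continuous $f:K\to\mathbb R^m$ on a compact $K\subset\mathbb R^n$, put
$$E=\{(x,y)\in K^2:|\Delta f(x,y)|\ge1\},\qquad\tau(x,y)=(y,x).$$
Write $x-y=(\Psi_1,u_1)\in\mathbb R^{n-1}\times\mathbb R$ and $\Delta f=(u_2,\Psi_2)\in\mathbb R\times\mathbb R^{m-1}$. Define
$$\lambda=[\Psi_1\mid u_1>0]\in\omega^{n-1}(E),\qquad s=[\Psi_2\mid u_2<0]\in\omega^{m-1}(E).$$
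The *linking class* $\lambda=\gamma(x-y)$ is defined on any space of pairs of distinct points of $\mathbb R^n$.

**Definition 3 (Absorbing Subgroup).** An ordered pair $(P,P')$ of classes in $\omega^{w-1}(E)$ satisfies the *path relation* if
$$P(x_1,x_2)\,P'(x_3,x_2)\,P(x_3,x_4)=0\tag{2}$$
on the space of quadruples for which these three pairs lie in $E$. A subgroup $\mathcal N\subset\omega^{w-1}(E)$ is *absorbing* if (2) and $P+P'\in\mathcal N$ together imply $P\in\mathcal N$.

**Proposition 3 (Obstruction).** Suppose that a normal form of width $w=n+m-1$ is within $1/3$ of $f$ on $K$. Then every absorbing subgroup contains a class $P$ with $\mathrm{tr}(\lambda s+P)=0$.

*Proof.* On $E$, put
$$\Phi_i=\Delta(F_i\circ\cdots\circ F_1\circ\mathrm{in}),\qquad\Phi_\infty=(0,\Delta f).$$
Since $|\mathrm{pr}\,\Phi_k-\Delta f|\le2/3$, the linear homotopy from $\Phi_k$ to $\Phi_\infty$ has no zero. A collision persists through later layers, so every $\Phi_i$ is nowhere zero. The map $\Phi_\infty$ misses a line through the origin. Thus
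$$D(\Phi_k,\Phi_\infty)=0,\qquad\gamma(\Phi_k)=0.$$

Let $\mathcal N$ be absorbing. We show by descending induction that $\gamma(\Phi_i)\in\mathcal N$ and $D(\Phi_{i-1},\Phi_i)\in\mathrm{tr}\,\mathcal N$. An affine step of positive determinant preserves $\gamma$ and has $D=0$.

Consider a zigzag step. Let $(z,u)$ and $(z',u')$ be the states of $x$ and $y$ before the step. Partition $\{z=z'\}\subset E$ according to the signs of $u-u'$ and $h(u)-h(u')$, both of which are nonzero there. Localizing $z-z'$ at the four parts gives classes $Q_{\pm\pm}$ with sum zero. We have
$$\gamma(\Phi_{i-1})=Q_{++}+Q_{+-},\qquad\gamma(\Phi_i)=Q_{-+}+Q_{++}=-(Q_{+-}+Q_{--}).\tag{3}$$
The zeros of the linear homotopy lie over the parts $-+$ and $+-$, which $\tau$ exchanges. Over each such point the last coordinate changes sign once. Hence $D(\Phi_{i-1},\Phi_i)=\pm\mathrm{tr}\,Q_{-+}$.

A zigzag admits no numbers $t_1<t_2<t_3<t_4$ with
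$$h(t_1)>h(t_2)<h(t_3)>h(t_4).$$
Indeed, the outer inequalities force $\alpha<t_2<t_3<\beta$, which contradicts the middle one. So for the pair $(Q_{-+},Q_{++})$, the supports of the three factors in (2) have empty intersection. Reading the four numbers in reverse order gives the same conclusion for $(Q_{+-},Q_{--})$.

By (3) and the absorbing property, all four classes lie in $\mathcal N$. This completes the induction, and $D(\Phi_0,\Phi_\infty)\in\mathrm{tr}\,\mathcal N$.

Finally, the linear homotopy from $\Phi_0$ to $\Phi_\infty$ is
$$\big((1-t)\Psi_1,\ (1-t)u_1+tu_2,\ t\Psi_2\big).$$
Its zeros lie over $\{\Psi_1=0,\ \Psi_2=0,\ u_1>0>u_2\}$ and over the image of that set under $\tau$. Therefore $D(\Phi_0,\Phi_\infty)=\pm\mathrm{tr}(\lambda s)$. ∎

## 4. Minimum Block Width of ResNet

### 4.1. Large Input Dimension

We construct a target that violates the conclusion of Proposition 3. The first ingredient is a manifold that links its own parallel copies in a way the transfer detects.

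Put $w=n+m-1$, $q=m+2$ and $a=2^{q+m}$. Let $B_0\subset\mathbb R^n$ be a closed manifold with $q$ independent normal fields. Its *self-linking class* $\lambda_0\in\omega^{n-1}(B_0^2)$ is the linking class between $B_0$ pushed along one of the fields and $B_0$ itself. The choice of field does not matter.

Give $E_0=B_0^2\times S^{m-1}$ the involution $(x,y,\xi)\mapsto(y,x,-\xi)$. On $S^{m-1}$, let $s$ denote the class of the point $(1,0,\dots,0)$. For any finite complex $Z$, each class in $\omega^{w-1}(Z\times S^{m-1})$ is uniquely of the form
$$zs+z',\qquad z\in\omega^{n-1}(Z),\quad z'\in\omega^{w-1}(Z).$$

**Proposition 4 (Self-Linked Manifolds).** Fix a residue class modulo $4a$. There is an integer $i\ge0$ such that, for all large $n$ in that class, there is a manifold $B_0$ as above, of dimension $d=(n-1+i)/2$, with the following properties.

(a) If $n$ is even, then $B_0=S^d$. For every odd integer $c$ and every $z'$, we have $\mathrm{tr}(c\lambda_0s+z')\ne0$ in $\Pi(E_0)$.

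(b) If $n$ is odd, then $B_0$ is the sphere bundle of a complex vector bundle $\nu$ over a product $C$ of complex projective spaces, with $\dim_{\mathbb R}C=i$. The manifold $C$ and the stable class of $\nu$ do not depend on $n$. For $z\in\omega^{n-1}(B_0^2)$, the number
$$\mathrm{ind}(z)=\langle z\,\mathrm{Td}(B_0^2),[B_0^2]\rangle$$
is an integer, and $\mathrm{ind}(\lambda_0)=\pm1$. If $\mathrm{ind}(z)$ is odd, then $\mathrm{tr}(zs+z')\ne0$ for every $z'$.

*Proof.* See Appendix 6.1. ∎

Folds might still undo the self-linking of $B_0$. To prevent this, we attach auxiliary linked manifolds. On them the path relation says that a product of three integers is zero. The attachments make these integers congruent, modulo a high power of two, to the corresponding coefficients on $B_0$.

**Proposition 5 (The Target).** For every $m\ge1$ there is $n_0(m)$ with the following property. For each $n\ge n_0(m)$ there are a cube $K\subset\mathbb R^n$, a continuous $f:K\to\mathbb R^m$, and an absorbing subgroup $\mathcal N$ such that $\mathrm{tr}(\lambda s+P)\ne0$ for all $P\in\mathcal N$.

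*Proof.* See Appendix 6.2. ∎

**Theorem 1 (Lower Bound for Every Continuous Activation).** Let $n\ge n_0(m)$. There are a cube $K\subset\mathbb R^n$ and $f\in C(K,\mathbb R^m)$ such that
$$\sup_K|R-f|\ge\tfrac13$$
for every ResNet $R$ with inner width one, block width less than $n+m$, and arbitrary continuous activations. The same inequality holds for every MLP of width less than $n+m$ with continuous activations.

*Proof.* Take $f$ from Proposition 5. If the error were less than $1/3$, Proposition 1 would give a normal form of width $n+m-1$ within $1/3$ of $f$. Proposition 3 would then contradict Proposition 5. ∎

### 4.2. Large Output Dimension

**Theorem 2 (Upper Bound of Minimum Block Width).** For standard $\sigma$,
$$w_{\min}(n,m,\sigma)\le\max\{2n,m\}.$$
If $n\ge4$ is even, then $w_{\min}(n,m,\sigma)\le\max\{2n-1,m\}$.

*Proof.* Let $w$ be the claimed bound. After extending the target, rescaling and adding zero outputs, it suffices to approximate maps $f:D^n\to\mathbb R^w$. We may take $f$ to be an immersion in general position, since immersions of $D^n$ are uniformly dense when $w>n$ (Hirsch, 1959).

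A smooth embedding of $D^n$ is $\mathrm{in}$ followed by a diffeomorphism (Palais, 1960). By Section 2.1, it is therefore enough to write $f$ as an embedding followed by folds and diffeomorphisms. If $w>2n$, then $f$ is already an embedding.

*Case $w=2n$, $n\ge2$.* There are finitely many double pairs. Choose a hyperplane that separates one of them and contains no point of any. Proposition 2 reduces their number, and induction applies.

*Case $(n,w)=(1,2)$.* The same induction works once we find a parameter $H$ that separates a double pair and whose image borders the unbounded component. If the curve has crossings, then some crossing borders that component. Among such crossings $f(t_1)=f(t_2)$, $t_1<t_2$, choose the one with least $t_1$.

One of the two edges at $t_1$ borders the unbounded component. If the outgoing edge does, take $H$ slightly above $t_1$. Otherwise the incoming edge does. By minimality, that edge starts at the initial point of the curve, so both of its sides lie in the unbounded component. Then take $H$ slightly below $t_2$.

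*Case $w=2n-1$, $n\ge4$ even.* There are no triple points. The ordered double pairs form a compact one-manifold, oriented as a regular zero set of $\Delta f$.

Exchanging the two points preserves the orientation of $D^n\times D^n$ and acts by $-1$ on the odd-dimensional target. It therefore reverses the orientation of this one-manifold. An orientation-reversing involution of a circle or an arc has a fixed point, so no component is invariant.

Choose one component from each exchanged pair. The first and second coordinates of the chosen components form disjoint compact one-manifolds $A^+,A^-\subset D^n$. They meet $\partial D^n$ only at endpoints, and do so transversely.

Since $n\ge4$, general position and isotopy extension give a diffeomorphism $\chi$ of $D^n$ carrying $A^+$ and $A^-$ into opposite open half-balls. Proposition 2 gives $f\chi^{-1}=\Theta\circ\mathrm{Fold}\circ g$ with $g$ an embedding. Hence $f=\Theta\circ\mathrm{Fold}\circ(g\chi)$. ∎

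The next proof adapts the antipodal argument of Hwang (2023) and Chu and Weinkove (2026). We apply it after lifting the network by one dimension.

**Theorem 3 (Sharpness of the Output Threshold).** Let $n\ge3$. Suppose that $m\le2n-2$, or that $m=2n-1$ and $n$ is odd. Then $w_{\min}(n,m,\sigma)>m$ for every continuous activation family.

*Proof.* The lower bound in (1) holds for every activation family. So we need only exclude $w=m\ge n$.

For $n=2k+1$, fix an open embedding $\jmath:S^1\times\mathbb C^k\to\mathbb R^n$. Near the circle of points $x_\zeta=\jmath(\zeta,0)$, define
$$f(\jmath(\zeta,z))=\big(z,\ \jmath(\zeta^2,\zeta z)\big)\in\mathbb R^{2n-1}.$$
At each pair $(x_\zeta,x_{-\zeta})$, the map $\Delta f$ vanishes. Its derivative $J_\zeta$ is surjective, because it records $z-z'$, $\zeta(z+z')$ and the difference of the angular variations.

For even $n$, take the product of the example in dimension $n-1$ with the identity of $\mathbb R$. For smaller $m$, discard output coordinates. Both operations preserve these properties.

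Let $J_\zeta^+$ be the Moore–Penrose right inverse. For small $\varepsilon>0$, the map
$$\alpha(\zeta,\xi)=(x_\zeta,x_{-\zeta})+J_\zeta^+\xi,\qquad(\zeta,\xi)\in S^1\times\varepsilon D^m,$$
takes values in pairs of distinct points. It satisfies $\alpha(-\zeta,-\xi)=\tau\alpha(\zeta,\xi)$ and $|\Delta f\circ\alpha-\xi|<\varepsilon/2$.

Suppose that block width $m$ suffices. In a normal form approximating $f$, add a coordinate $v$ and replace each zigzag by the injective map
$$(z,u,v)\mapsto(z,\ h(u)+\eta v,\ u).$$
For small $\eta>0$, this gives a continuous injection $G$ into $\mathbb R^{m+1}$ whose first $m$ coordinates are within $\varepsilon/4$ of $f$.

The linear homotopy from $\Delta G\circ\alpha$ to $(\xi,\mathrm{Re}\,\zeta)$ is odd and has no zero on the boundary. The latter map has exactly one pair of zeros, and they are nondegenerate. Counting zeros modulo two on the quotient shows that $\Delta G\circ\alpha$ has a zero. This contradicts injectivity. ∎

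Combining Theorems 1–3 with (1) gives the main result.

**Theorem 4 (Minimum Block Width for Uniform Approximation).** Let $\sigma$ be LeakyReLU, ReLU or ReLU-like, and write $w_{\min}=w_{\min}(d_x,d_y,\sigma)$.

1. If $d_x\ge n_0(d_y)$, then $w_{\min}=d_x+d_y$.
2. In all dimensions, $w_{\min}\le\min\{d_x+d_y,\max\{2d_x,d_y\}\}$. For even $d_x\ge4$, the term $2d_x$ can be replaced by $2d_x-1$.
3. For $d_x\ge3$, we have $w_{\min}=d_y$ if and only if $d_y\ge2d_x$, or $d_y=2d_x-1$ and $d_x$ is even.

### 4.3. Difference between ResNets and MLPs

For $d_y=2d_x$, ReLU MLPs need width at least $2d_x+1$ (Kim, Min and Park, 2024), while block width $2d_x$ suffices. For $d_x\ge n_0(d_y)$ there is no such gain. By Theorem 1, neither a one-neuron residual branch nor a non-monotone continuous activation improves on the width $d_x+d_y$ of Hanin and Sellke (2017).

## 5. Discussion

In high input dimension, uniform approximation needs exactly $d_y$ more block coordinates than $L^p$ approximation. The threshold $n_0(d_y)$ produced by our proof is very large, and we have not tried to optimize it. We do not determine the minimum block width in the intermediate range of dimensions.

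The upper bounds hold for every inner width. The lower bounds use inner width one through Proposition 1. Whether a larger fixed inner width can reduce the block width below $d_x+d_y$ in high input dimension is not settled here.

## 6. Appendices

### 6.1. Proof of Proposition 4

**Bordism description.** Let $L$ be the line bundle of the double cover $E_0\to E_0/\tau$. Let $\mathcal T$ be the bundle induced on the quotient by $T(B_0^2)$. Then $T(E_0/\tau)\oplus\mathbb R\cong\mathcal T\oplus mL$.

By the Pontryagin–Thom construction, or equivalently by duality (Atiyah, 1961), an element of $\Pi(E_0)$ determines a bordism class of closed $i$-manifolds $V\to E_0/\tau$ with a stable isomorphism
$$TV\oplus(n-1)L\cong\mathcal T.\tag{4}$$
For $\mathrm{tr}(zs)$, the manifold $V$ is dual to $z$ in $B_0^2\times\{\mathrm{pt}\}$. For $\mathrm{tr}(z')$, it is a product $V'\times S^{m-1}$, where the sphere has its bounding framing. In both cases $V$ lifts to $E_0$, which trivializes $L$.

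We will choose $B_0\subset\mathbb R^{n-1}\subset\mathbb R^n$. Let $\mathbf e_n$ be the last basis vector, and let $\phi_1$ be the unit normal field used for the push-off. For small $\varepsilon$, the vector $x+\varepsilon\phi_1(x)-y$ points along $\mathbf e_n$ exactly when $x=y$ and $\phi_1(x)=\mathbf e_n$. Thus, when $\phi_1$ is transverse to $\mathbf e_n$,
$$\lambda_0\text{ is dual to the diagonal copy of }\{\phi_1=\mathbf e_n\}.\tag{5}$$

**Odd $n$.** Choose $0\le l<2a$ with $n\equiv-2l-1\pmod{4a}$. Put $C=(\mathbb{CP}^{2a-1})^l$, so that $i=l(4a-2)$.

The bundle $TC$ is stably $2a$ copies of the sum of the hyperplane bundles of the factors. Let $\eta$ be a complex stable inverse of that sum, and put $\nu=\mathbb R^a\otimes_{\mathbb R}\eta$. Then $TC\oplus2\nu$ is stably trivial as a complex bundle.

The real rank $r$ of $\nu$ can be any large multiple of $2a$, so we can arrange $n=i+2r-1$. Write $\nu=\nu_1\oplus\mathbb R^2$. For large $n$, embed $C$ in $\mathbb R^{n-1}$ with normal bundle $\nu\oplus\nu_1$, and let $B_0=S(\nu)\times0$.

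The normal bundle of $B_0$ in $\mathbb R^n$ is the sum of $\nu_1$, the radial line and $\mathbb R\mathbf e_n$. We identify it with the pullback of $\nu$. By the Hurwitz–Radon construction, there are orthogonal maps $J_1=I,J_2,\dots,J_q$ of $\mathbb R^a$ with $J_j^TJ_k+J_k^TJ_j=0$ for $j\ne k$. They give orthonormal normal fields $v\mapsto(J_k\otimes1)v$ on $B_0$.

The set $\{\phi_1=\mathbf e_n\}$ is a section of $B_0\to C$. Since $TB_0\oplus\mathbb R=TC\oplus\nu$, statement (5) gives
$$\mathrm{ind}(\lambda_0)=\pm\langle\mathrm{Td}(TC\oplus\nu)^2,[C]\rangle=\pm\langle\mathrm{Td}(TC),[C]\rangle=\pm1.$$

The bundle $\mathcal T\oplus\mathbb R\oplus L$ is complex, because it is induced by two copies of $TB_0\oplus\mathbb R$. The bundle $(n-1)L$ is complex because $n$ is odd. So (4) makes $TV\oplus L$ stably complex. The Thom space of $L$ over $\mathbb{RP}^\infty$ is $\mathbb{RP}^\infty$, and $2L$ is complex. We obtain a homomorphism
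$$\Pi(E_0)\longrightarrow\widetilde{MU}_{i+1}(\mathbb{RP}^\infty)\longrightarrow K_1(\mathbb{RP}^\infty).$$

If $L$ is trivialized on $V$, its value is the Todd genus of $V$ times $[\mathbb{RP}^1]$. The class $[\mathbb{RP}^1]$ has order two, since the reduced Atiyah–Hirzebruch spectral sequence is concentrated in odd total degree and collapses.

The Todd genus of the manifold dual to $z$ is $\pm\mathrm{ind}(z)$, which is therefore an integer. The Todd genus of $V'\times S^{m-1}$ is zero. This proves (b).

**Even $n$.** We first find integers $d,r$, a bound $l\ge r+m-1$ (possibly infinite), and a class of $2$-power order in $\pi_d(P_{r-q}^l)$. The class must vanish in $P_r^l$ but not in $P_{r-1}^l$. There are two sources.

- (F1) gives $d=k-2$, $r=k-\rho$ and $l=k-2$. For large $j$, we have $d+r\equiv-2-8j-2^c\pmod{2a}$.
- (F2) gives $d=-1$, $r=1-8j$ and $l=\infty$. Here $d+r=-8j$.

The classes have $2$-power order because they factor through $\mathbb{RP}^{k-2}$, or through $P_{-t}^\infty$ with $t$ odd. Taking $c=1,2,3$ in the first family, the two families together give every even residue of $d+r$ modulo $2a$.

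Such a class lifts to $\phi\in\pi_d(P_{r-q}^{r-1})$. Let $\mu\in\pi_i^S$, with $i=d-r+1$, be the projection of $\phi$ to the top cell. Then
$$\text{no odd multiple of }\mu\text{ vanishes on the bottom cell of }P_{r-1}^{r+m-1}.\tag{6}$$

The existence of $\phi$ with (6) involves only $P_{r-q}^{r+m-1}$ and its skeleta. Since $aL$ is stably trivial over $\mathbb{RP}^{q+m-1}$, we may increase $d$ and $r$ by any common multiple of $a$. This is James periodicity. Thus we can arrange $d+r=n$ for all large $n$ in the residue class.

For large $r$, the class $\phi$ is represented by an actual map. Compose it with the standard inclusion of $P_{r-q}^{r-1}$ into the Stiefel manifold of $q$-frames in $\mathbb R^r$. This gives $q$ normal fields on the standard sphere $B_0=S^d\subset\mathbb R^n$. One of them, $\phi_1:S^d\to S^{r-1}$, represents $\pm\mu$.

The framed manifold in (5) lies in a disc of $S^d$. Hence $\lambda_0=\pm\mu\,(y\times y)$, where $y$ generates $\omega^d(S^d)$.

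Here $\mathcal T$ is stably $d(\mathbb R\oplus L)$. By (4), the stable normal bundle of $V$ is $(r-1)L$. The map $E_0/\tau\to\mathbb{RP}^{m-1}\subset\mathbb{RP}^m$ therefore gives a homomorphism
$$\Pi(E_0)\longrightarrow\pi_d(P_{r-1}^{r+m-1}).$$
It kills $\mathrm{tr}(z')$, because $S^{m-1}$ bounds a hemisphere of $S^m$. It sends $\mathrm{tr}(c\lambda_0s)$ to $\pm c\mu$ on the bottom cell. Now (6) proves (a). ∎

### 6.2. Proof of Proposition 5

There are finitely many residue classes modulo $4a$, so we fix one. A *constant* is a quantity independent of $n$ within this class. We choose all constants first and then take $n$ large.

**Step 1. Constants.** Take $B_0$ from Proposition 4. Put $\delta=0$ for even $n$ and $\delta=i$ for odd $n$. The integral cohomology of $B_0$ is torsion-free and lies in degrees $[0,\delta]\cup[d-\delta,d]$.

There is a fixed list of closed connected manifolds $W_1,\dots,W_J$, of dimension at most $\delta$, with the following property. They embed disjointly in $B_0$ with trivial normal bundles, and their dual classes $y_j$ generate a subgroup of constant finite index $\kappa_1$ in $H^{\ge d-\delta}(B_0;\mathbb Z)$.

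For even $n$, take one point. For odd $n$, collapsing a section $C\subset B_0$ gives a Thom space that depends on $n$ only through suspension. Its stable cohomotopy and cohomology agree rationally. Take the components of transverse preimages for a fixed rational basis, and make them disjoint by general position.

Let $\kappa_2$ be the exponent of the torsion subgroup of $\bigoplus_jK^*(W_j)$. For odd $n$, let $\kappa_3$ be a constant common denominator of $\mathrm{Td}(B_0^2)$. For even $n$, put $\kappa_3=1$. Choose $N\ge1$ with
$$2^N\nmid\kappa_1\kappa_2\kappa_3.$$
Choose a multiple $M$ of $2^{N+2}$ with $M>\delta+i+q+8$.

**Step 2. A modification.** Let $Z$ be a closed manifold, and let $W\times D^b\subset Z$ be a tubular neighbourhood of a closed submanifold with dual class $y$. Suppose that $b-p$ is a positive multiple of $M$ bounded by a constant, and that $p$ is large.

By (F3), choose $\theta:S^{b-1}\to S^p$ whose $e$-invariant has order divisible by $2^N$. Replace $W\times D^b$ by $W\times\mathrm{Cyl}(\theta)$, where $\mathrm{Cyl}$ is the mapping cylinder, and call the result $Z'$. We call $\{\mathrm{pt}\}\times S^p$ its *low sphere*. The space $Z'$ has two properties.

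**(M1)** There is a map $\pi:Z'\to Z$ with mapping cone $W_+\wedge S^{p+1}$. It lifts to an embedding in $Z\times\mathbb R^{b-p+3}$ that is the inclusion into $Z\times0$ away from the modification.

To see this, take $\theta$ to be an iterated suspension of a map $\theta_0$ into $S^{b-p+1}$. Thus $\theta(v,z)=(\hat\theta_0(v),z)$, where $\hat\theta_0$ is the positively homogeneous extension of $\theta_0$. The formula
$$(v,z,t)\mapsto\Big(tv,\ \tfrac{1+t}2z\ ;\ (1-t)\hat\theta_0(v),\ 1-t\Big),\qquad0\le t\le1,$$
embeds $\mathrm{Cyl}(\theta)$ in $D^b\times\mathbb R^{b-p+3}$. At $t=1$ it is the inclusion of $\partial D^b$.

**(M2)** There is a class in $K^p(Z')$ with Chern character $u+e\,\pi^*y$. Here $u$ has degree $p$ and restricts to the generator on the low sphere, and the reduced denominator of $e\in\mathbb Q$ is divisible by $2^N$.

This class is pulled back from the mapping cone of $\theta$ by the evident collapse map.

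**Step 3. A complex $B$.** Fix $j$, and suppress it from the notation where possible. Let $b_0$ be the codimension of $W_j$ in $B_0$. Choose $p=p_j$ with
$$p\equiv b_0\pmod M,\qquad n/2-20jM\le p<n/2-(20j-1)M.$$
Put
$$b_1=p+M,\qquad b_2=p+2M,\qquad k=b_2-t,\qquad b_3=n-1-k,$$
where $t\in[3M,4M)$ is chosen so that $b_3\equiv p\pmod M$. Then $k<p<b_1<b_2<b_0\le d<b_3$. Each difference $b_l-p$ is a multiple of $M$ bounded by a constant.

For each $j$, use a separate ball in $\mathbb R^n$, disjoint from a ball containing $B_0$. In it, place a standard sphere $A=S^{b_3}$. Take a tubular neighbourhood $S^k\times\mathbb R^{n-k}$ of a meridian of $A$. A Hopf link $S^t\sqcup S^{n-1-b_2}$ in its fibre gives two further manifolds,
$$T=S^k\times S^t,\qquad T^*=S^k\times S^{n-1-b_2}.$$

The manifolds $A,T,T^*$ have trivial normal bundles of rank greater than $q$. Give each of them $q$ constant normal fields. Thicken these manifolds, and $B_0$, in the remaining normal directions, and join the thickenings by framed bands in a tree pattern. We obtain a manifold $\mathcal M$ of dimension $n-q$, homotopy equivalent to the wedge of all the cores. We also obtain a thin tubular embedding
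$$\psi:\mathcal M\times\mathbb R\times\mathbb R\times\mathbb R^m\to\mathbb R^n.$$

By (M1), the following *pieces* embed disjointly in $\mathcal M$:

- $B_1$, obtained by modifying $B_0$ along every $W_j$, using $p_j$;
- for each $j$, the space $A'$ obtained by modifying $A$ at a point;
- for each $j$, the product $T'\times G$, where $T'$ and $G$ are obtained by modifying $T$ and $S^{b_1}$ at a point;
- for each $j$, the unmodified manifold $T^*$.

For $B_1$, the extra directions exist because $\dim W_j\le\delta$, while the normal rank of $B_0$ grows with $n$. The product $T'\times G$ lies in the thickening of $T$, with $G$ in the fibre. It fits because
$$n-q-b_2\ge(2M+3)+(b_1+M+4).$$

For each $j$ there are four low spheres of dimension $p_j$: one in $B_1$, one in $A'$, and two in $T'\times G$. They can be chosen disjoint, and each is null-homotopic in $\mathcal M$. Join the first to the other three by cylinders, matching the generators. Since $2(p_j+1)<n-q$, the cylinders can be embedded disjointly with interiors in $\mathcal M\times(0,1)$.

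Let $B\subset\mathcal M\times\mathbb R$ be the union of the pieces and the cylinders. It is a compact Euclidean neighbourhood retract of dimension less than $n-1$.

The pieces have no cohomology in degree one. Their cohomology in degree $p_j$ has dimension four and is detected by the four low spheres. Indeed, the nonzero groups lie in the following degrees.

| Space | Degrees |
|---|---|
| $B_1$ | $[0,\delta]$, $[d-\delta,d]$, and the intervals $[p_j,p_j+\delta]$ |
| $A'$ | $0,\ p,\ b_3$ |
| $T'$ | $0,\ t,\ k,\ p,\ b_2$ |
| $G$ | $0,\ p,\ b_1$ |
| $T^*$ | $0,\ k,\ n-1-b_2,\ n-1-t$ |

By Mayer–Vietoris, $H^{p_j}(B)$ is one-dimensional. Restriction to the pieces is injective in degrees at least two, and is bijective there except in the degrees $p_j$.

Define $v_l\in H^{b_l}(B)$ as follows, in each case extending by zero on the other pieces:

- $v_0=\pi^*y_j$ on $B_1$;
- $v_1$ and $v_2$ are the top classes of $G$ and $T'$, pulled back to $T'\times G$;
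- $v_3$ is the top class of $A'$.

The classes in (M2) glue along the cylinders. They give $\zeta\in K^p(B)$ with
$$\mathrm{ch}\,\zeta=u+\sum_{l=0}^3e_lv_l\quad\text{modulo }H^1(B),$$
where $u$ spans $H^p(B)$ and each $e_l$ has denominator divisible by $2^N$.

**Step 4. Rigidity of stable self-maps.** Let $\varphi$ be a stable self-map of $B_+$. It acts on $H^{p_j}(B)$ by an integer $c_j(\varphi)$, which is additive in $\varphi$. Put $\zeta'=\varphi^*\zeta-c_j(\varphi)\zeta$. On every piece,
$$\mathrm{ch}\,\zeta'=\sum_le_l\big(\varphi^*v_l-c_j(\varphi)v_l\big).$$
Each of $G,T',A'$ has cohomology in exactly one of the degrees $b_l$. By the integrality fact of Section 2.2,
$$\langle\varphi^*v_1,[G]\rangle\equiv\langle\varphi^*v_2,[T']\rangle\equiv\langle\varphi^*v_3,[A']\rangle\equiv c_j(\varphi)\pmod{2^N}.\tag{7}$$

On $B_1$, only the degree $b_0$ occurs. The mapping cone of $\pi:B_1\to B_0$ is $\bigvee_jW_{j+}\wedge S^{p_j+1}$, whose dimension is less than $b_0$. So the coboundary of $\zeta'|_{B_1}$ in the $K$-theory of this cone is torsion.

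Therefore $\kappa_2\zeta'|_{B_1}$ comes from $B_0$. The map $\pi^*$ is injective on cohomology, so the corresponding Chern character on $B_0$ is concentrated in degree $b_0$ and is integral. Hence
$$\kappa_2\big(\varphi^*v_0-c_j(\varphi)v_0\big)\big|_{B_1}\in2^N\pi^*H^{b_0}(B_0;\mathbb Z_{(2)}).\tag{8}$$

**Step 5. The target and the subgroup.** For $b\in B$ and $\xi\in\mathbb R^m$, write
$$b^\xi=\psi(b,0,\xi),\qquad b^+=\psi(b,1,0).$$
Let $Y=\{b^\xi:b\in B,\ |\xi|\le3\}$, which is homotopy equivalent to $B$. By Alexander duality, for each $j$ there is a cycle $\alpha_j$ in $\mathbb R^n\setminus Y$ whose linking class on $B$ is $v_1$. Choose a compact polyhedron $X_0\subset\mathbb R^n\setminus Y$ containing $B^+$ and all these cycles.

Choose a compact manifold neighbourhood $U$ of $Y$, disjoint from $X_0$. Take it so small that its inclusion in $\mathbb R^n\setminus X_0$ is homotopic to a retraction onto $Y$. Let $K$ be a cube containing $U$, $X_0$ and the image of $\psi$ in its interior. Put $X=K\setminus\mathrm{int}\,U$.

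By the Tietze theorem, there is a continuous $f:K\to\mathbb R^m$ with
$$f(b^\xi)=\xi\ \text{ on }Y,\qquad f=0\ \text{ on }X\cup\psi(B\times[0,1]\times0).$$
Define $\varrho:X\times B\times S^{m-1}\to E$ by $\varrho(x,b,\xi)=(x,b^\xi)$. It pulls the class $s$ of Section 3.3 back to the point class $s$, with a suitable orientation. For $P\in\omega^{w-1}(E)$, write
$$\varrho^*P=z_Ps+z'_P.$$

The linking class is a Spanier–Whitehead duality between $X$, based at a corner of $K$, and $(\mathrm{int}\,U)_+$. Also $\omega^{n-1}(B)=0$ by dimension. So $z_P$ corresponds to a unique stable map $B_+\to(\mathrm{int}\,U)_+$. Composing with $U\to Y\simeq B$ gives a stable self-map $\varphi_P$ of $B_+$. It is additive in $P$, and
$$z_P=(1\times\varphi_P)^*\lambda\quad\text{on }X_0\times B.\tag{9}$$
Define the subgroup
$$\mathcal N=\{P:\ c_j(\varphi_P)\equiv0\pmod{2^N}\text{ for all }j\}.$$

**Step 6. The subgroup is absorbing.** Suppose that $(P,P')$ satisfies (2). For $x\in X_0$, $b,b',b''\in B$ and $\xi_1,\xi_2,\xi_3\in S^{m-1}$, take
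$$x_1=x,\qquad x_2=b^{\xi_1},\qquad x_3=(b')^{\xi_1-\xi_2},\qquad x_4=(b'')^{\xi_1-\xi_2+\xi_3}.$$
The three pairs in (2) lie in $E$. For each of the last two pairs, translate both labels until the label of $b'$ is zero, and then move that point to $(b')^+$. This homotopy stays in $E$.

The coefficient of the product of the three point classes in (2) therefore gives
$$z_P(x,b)\ z_{P'}\big((b')^+,b\big)\ z_P\big((b')^+,b''\big)=0\quad\text{in }H^*(X_0\times B^3).\tag{10}$$

Fix $j$. The push-offs of the factors $S^k$ and $S^{n-1-b_2}$ of $T^*$ have linking classes $\pm v_3$ and $\pm v_2$ on $B$. This can be checked on the cores of $\mathcal M$. The two spheres link $A$ and $T$, respectively, once. The other cores in the same ball have no cohomology in the relevant degree, and the remaining cores lie in different balls.

Evaluate (10) on $\alpha_j\times[T'\times G]\times[T^*]\times[A']$, using (9).

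- The first factor becomes $\langle\varphi_P^*v_1,[G]\rangle\,v_1$ on $T'\times G$, because $H^{b_1}(T'\times G)$ is one-dimensional.
- The third factor becomes $\pm\langle\varphi_P^*v_3,[A']\rangle$ times the generator of $H^k(T^*)$.
- The middle factor is then evaluated on $S^{n-1-b_2}\times[T']$, where its value is $\pm\langle\varphi_{P'}^*v_2,[T']\rangle$.

Consequently
$$\langle\varphi_P^*v_1,[G]\rangle\ \langle\varphi_{P'}^*v_2,[T']\rangle\ \langle\varphi_P^*v_3,[A']\rangle=0.$$
One of these three integers is zero. By (7), either $c_j(\varphi_P)$ or $c_j(\varphi_{P'})$ is divisible by $2^N$. If $P+P'\in\mathcal N$, both are. This holds for every $j$, so $\mathcal N$ is absorbing.

**Step 7. The transfer does not vanish.** Suppose that $P\in\mathcal N$ and $\mathrm{tr}(\lambda s+P)=0$. Put $E_1=B_1^2\times S^{m-1}$, with the same involution as $E_0$.

The map $(x,y,\xi)\mapsto(x^{-\xi},y^\xi)$ from $E_1$ to $E$ is equivariant. As an ordinary map it is homotopic to $\varrho(x^+,y,\xi)$. Hence
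$$\mathrm{tr}\big((\lambda+z_P)s+z'_P\big)=0\quad\text{in }\Pi(E_1).$$

The mapping cone of $\pi\times\pi:B_1^2\to B_0^2$ has stable dimension at most
$$d+\max_jp_j+\delta+1<n-2.$$
So $\pi\times\pi$ induces isomorphisms on $\omega^l$ for $l\ge n-2$. Induction over the free equivariant cells of $S^{m-1}$ then gives $\Pi(E_0)\cong\Pi(E_1)$. We may thus regard $z_P$ and $z'_P$ as classes on $B_0^2$, and
$$\mathrm{tr}\big((\lambda_0+z_P)s+z'_P\big)=0\quad\text{in }\Pi(E_0).\tag{11}$$

Let $\bar\pi:B\to\mathcal M\to B_0$ collapse the other wedge summands. These lie in balls disjoint from the ball containing $B_0$, so $\lambda=(\pi\times\bar\pi)^*\lambda_0$ on $B_1^+\times B$. Moreover $\bar\pi^*y_j$ is the class $v_0$ with index $j$. By (9), $z_P$ is obtained from $\lambda_0$ by applying $\varphi_P^*\bar\pi^*$ in the second variable.

*If $n$ is even*, then $\lambda_0=\pm\mu\,(y\times y)$ and $\omega^d(B_1)=H^d(B_1;\mathbb Z)=\mathbb Z$. So $z_P=c\lambda_0$ with $c=\langle\varphi_P^*v_0,[B_1]\rangle$. Here $\kappa_2=1$, and $c$ is even by (8) and $P\in\mathcal N$. Then (11) contradicts Proposition 4(a).

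*If $n$ is odd*, every Künneth component of $\lambda_0$ has degree at least $n-1-d=d-\delta$ in each variable. Thus, in cohomology, $\kappa_1\lambda_0=\sum_jx_j\times y_j$ for integral classes $x_j$. By (8) and $P\in\mathcal N$,
$$\kappa_1\kappa_2\,z_P\in2^NH^{n-1}(B_0^2;\mathbb Z_{(2)}).$$
Hence $2^N$ divides $\kappa_1\kappa_2\kappa_3\,\mathrm{ind}(z_P)$. By the choice of $N$, the integer $\mathrm{ind}(z_P)$ is even. So $\mathrm{ind}(\lambda_0+z_P)$ is odd, and (11) contradicts Proposition 4(b). ∎
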